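# Budget Imbalance Criteria for Auctions: Exponentially Smaller Witnesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an anonymous auction with $n\ge2$ bidders whose revenue is to be returned through rebates, each depending only on the multiset of the other bids. A *witness* of imbalance is a finite set of bid multisets on which no rebate rule balances the budget. The known general criteria can require $2^{n-2}$ or more multisets. We prove that, whenever balance is impossible, there is an explicit witness of size at most $3^{n/2}$ for even $n$ and $2\cdot3^{(n-1)/2}$ for odd $n$. We also prove that some revenue functions need at least $\varphi^n$, where $\varphi$ is the golden ratio. The upper bound is the exact worst case for $n\le4$. For every $n$, it is optimal among witnesses in which at most one bid value is ever shared by three or more bidders. By contrast, determining a single rebate at distinct bids takes exactly $2^{n-2}$ balance equations.

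## 1 Introduction

The Vickrey auction cannot return exactly its revenue to the bidders and remain truthful. Caminati, Kerber and Rowat [2] extended this fact to a class of anonymous mechanisms. They also exhibited a finite set of bid vectors on which the failure already occurs; we call such a set a witness. Their theorem gives sufficient conditions for imbalance, and its witness has at least $2^{n-2}$ elements when it is built from distinct bids. Necessary and sufficient conditions are also known (see Section 2), but each instance of them involves up to $2^n$ bid vectors.

This paper asks how large a witness has to be. We give a necessary and sufficient criterion whose witnesses have size $O(3^{n/2})$. It assumes anonymity, but nothing else about the revenue or the set of possible bids. We then show that no criterion can bring the base of the exponential from $\sqrt3\approx1.732$ to less than $\varphi\approx1.618$. To our knowledge both bounds are new. We do not determine the exact worst case for $n\ge5$.

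The proofs are in ordinary mathematical language. Unlike those of [2], they have not been machine checked.

### 1.1 Structure of the paper

Section 2 gives the setting, recalls earlier work and states the results. Section 3 explains the ideas informally, and Section 4 turns the first of them into a proof of the criterion. Section 5 applies the criterion to the Vickrey auction. Section 6 proves the lower bounds, and Section 7 relaxes anonymity.

### 1.2 Notations

- $B$ is a nonempty set of possible bids. It may be infinite, and bids need not be numbers.
- A multiset is a finitely supported map $\alpha\colon B\to\{0,1,2,\dots\}$, of size $|\alpha|=\sum_v\alpha_v$. We write $M_d$ for the set of multisets of size $d$, and $e_v$ for the multiset consisting of $v$ alone. The order $\beta\le\gamma$ is coordinatewise.
- A *profile* is an element of $M_n$. It is *tie-free* if its $n$ bids are distinct, and *tied* otherwise.
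- Each bid $v$ has a variable $x_v$. We put $x^\alpha=\prod_vx_v^{\alpha_v}$, and we write $\mathbf 1$ for the point at which all variables equal $1$.
- The support of a real polynomial $q=\sum_\alpha q_\alpha x^\alpha$ is $\operatorname{supp}q=\{\alpha:q_\alpha\ne0\}$. For a function $f$ on multisets, $\langle q,f\rangle=\sum_\alpha q_\alpha f(\alpha)$.
- We put $\gamma!=\prod_v\gamma_v!$ and $(\alpha)_\gamma=\prod_v\alpha_v(\alpha_v-1)\cdots(\alpha_v-\gamma_v+1)$.
- Finally, $k=\lfloor n/2\rfloor$, $\;T_n=3^k\,2^{n-2k}$ and $\varphi=(1+\sqrt5)/2$.

## 2 Statement of the main result

Let $n\ge2$, and let $f$ be the revenue of an auction. A rebate leaves a bidder's incentives unchanged if it does not depend on her own bid. As in [2], all rebates are computed by one rule $P\colon M_{n-1}\to\mathbb R$ from the multiset of the other bids. A negative rebate is a fee. At the profile $\alpha$, the total paid back is

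$$(SP)(\alpha)=\sum_{v:\,\alpha_v>0}\alpha_v\,P(\alpha-e_v).$$

If $f$ changes under some permutation of the bidders, then two bid vectors already rule out balance. We therefore regard $f$ as a function $M_n\to\mathbb R$.

**Definition 1.** The function $f$ is *imbalanced* if no $P$ satisfies $SP=f$ on $M_n$. A finite set $X\subseteq M_n$ is a *witness* for $f$ if no $P$ satisfies $SP=f$ on $X$. The least size of a witness is $w(f)$. The supremum of $w(f)$ over all bid sets and all imbalanced $f$ is $W_n$.

Adding $t/n$ to $P$ adds $t$ to $SP$. Hence $X$ is a witness exactly when $f-SP$ is nonconstant on $X$ for every $P$.

**Earlier criteria.** Theorem 1 of [2] produces a witness consisting of two bid vectors and several "adequate" sets. Each adequate set is used to solve the balance equations for one value of $P$. It has $2^{n-2}$ elements if the underlying bid vector is tie-free.

The reduction of budget balance to a separability condition goes back to Holmström [8]; see also Laffont and Maskin [10]. Walker [14] tests separability by an alternating sum over a cube of $2^n$ bid vectors. Characterizations of this kind appear in Yenmez [15] and, for symmetric mechanisms, in Mishra and Sharma [11, Theorem 4]. In our notation, the known criterion is the following. For any fixed bid $o$, the function $f$ is imbalanced if and only if

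$$\Big\langle\prod_{i=1}^n(x_{b_i}-x_o),\,f\Big\rangle\ne0\quad\text{for some }b_1,\dots,b_n\in B.\tag{1}$$

When $o,b_1,\dots,b_n$ are distinct, this sum involves $2^n$ profiles.

**The new criterion.** For $c=(c_1,\dots,c_n)\in B^n$, put

$$q_c=(x_{c_n}-x_{c_1})^{\,n-2k}\prod_{j=1}^k\big(x_{c_{2j-1}}-x_{c_{2j}}\big)^2,\qquad X_c=\operatorname{supp}q_c .$$

The first factor is omitted when $n$ is even. These polynomials correspond to degenerate Walker cubes, in which many vertices give the same multiset. Our main result is that these cubes alone detect every imbalance.

**Theorem 1.** *A function $f\colon M_n\to\mathbb R$ is imbalanced if and only if $\langle q_c,f\rangle\ne0$ for some $c\in B^n$. For such a $c$, the set $X_c$ is a witness with at most $T_n$ profiles and at most $n$ different bids. Moreover, every $P$ satisfies*

$$\max_{X_c}(f-SP)-\min_{X_c}(f-SP)\ \ge\ 2^{1-n}\,|\langle q_c,f\rangle| .\tag{2}$$

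The next theorem limits any further improvement.

**Theorem 2.** *Let $n\ge2$.*

1. *We have $\varphi^n\le W_n\le T_n$, and $W_n=T_n$ for $n\le4$.*
2. *Every witness has at least $n+1$ profiles. It has at least $T_n$ profiles if, for some bid $o$, none of its profiles contains a bid other than $o$ more than twice.*
3. *Suppose that $f\ne0$ vanishes on all tied profiles. Then $f$ is imbalanced, $w(f)=W_n$, and every witness uses at least $n$ different bids. Moreover, $f$ has a witness of the restricted kind in item 2 with exactly $T_n$ profiles.*
4. *For $n\ge3$, there is a truthful, anonymous, randomized single-good auction with bids in $[0,1]$ whose revenue satisfies $w(f)=W_n$.*

For twenty bidders, criterion (1) uses up to $1{,}048{,}576$ profiles, whereas $15{,}127\le W_{20}\le59{,}049$. The bound $n+1$ in item 2 is known in algebraic form [1, Theorem 3.7].

Our last result in this setting explains why the method of [2] cannot give Theorem 1. Say that a finite set $X\subseteq M_n$ *determines the rebate at* $\beta\in M_{n-1}$ if $SP=SP'$ on $X$ implies $P(\beta)=P'(\beta)$.

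**Theorem 3.** *The least size of a set determining the rebate at $\beta$ is*

$$\frac{\prod_v(\beta_v+1)}{\max_v(\beta_v+1)}.$$

*In particular, it is $2^{n-2}$ when the bids in $\beta$ are distinct.*

We have $T_n<2^{n-2}$ for $n\ge10$. From then on, refuting balance takes fewer equations than solving for one such rebate, by a factor growing exponentially in $n$.

## 3 Proof idea

With two bidders, balance means $f(a,b)=P(a)+P(b)$. Criterion (1) checks the four-term relation

$$f(a,b)-f(a,o)-f(b,o)+f(o,o)=0.$$

Anonymity also gives the three-term relation

$$f(a,a)-2f(a,b)+f(b,b)=0,$$

and the first relation is a linear combination of three instances of the second. If a combination of relations fails, one of them fails, and only that one is needed in the witness.

Once relations are written as polynomials, they can be multiplied. The saving from four terms to three can then be made for all $k$ pairs of bidders at once. This gives $T_n$.

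For the lower bound, consider a relation involving a profile of distinct bids $v_1,\dots,v_n$. For each $i$, guess that the multiplicity of $v_i$ is either $0$ or $1$. We will see that the relation always contains a profile on which all $n$ guesses are wrong. On the other hand, a profile has only $n$ bids to distribute. For suitably biased random guesses, any fixed profile makes them all wrong with probability at most $\varphi^{-n}$. So the relation needs at least $\varphi^n$ profiles.

## 4 From the idea to the formal statement

Let $D=\sum_v\partial/\partial x_v$. For every form (homogeneous polynomial) $q$ of degree $n$, we have

$$\langle q,SP\rangle=\langle Dq,P\rangle,\tag{3}$$

as one checks on monomials.

**Definition 2.** A *test* is a form $q$ of degree $n$ with $Dq=0$.

Since $\frac{d}{dt}q(x+t\mathbf 1)=(Dq)(x+t\mathbf 1)$, a form of degree $n$ is a test exactly when

$$q(x+t\mathbf 1)=q(x)\quad\text{for all }t.\tag{4}$$

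The following lemma restates the classical theory, including criterion (1).

**Lemma 1.**

1. *A finite set $X$ is a witness for $f$ if and only if some test $q$ has $\operatorname{supp}q\subseteq X$ and $\langle q,f\rangle\ne0$.*
2. *For any $o\in B$, the products $\prod_{i=1}^n(x_{b_i}-x_o)$ span the space of tests.*
3. *The function $f$ is imbalanced if and only if $\langle q,f\rangle\ne0$ for some test $q$.*

*Proof.* The finite linear system $(SP)(\alpha)=f(\alpha)$, $\alpha\in X$, is unsolvable exactly when some combination of its equations has identically zero left side and nonzero right side. Call the coefficients of the combination $q_\alpha$. By (3), the left side is identically zero exactly when $Dq=0$. This proves item 1.

Now use the coordinates $x_o$ and $z_v=x_v-x_o$ for $v\ne o$. In these coordinates, $D$ is the partial derivative in $x_o$. Its kernel consists of the polynomials in the $z_v$, which proves item 2.

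The same description shows that $D$ maps the forms of degree $n$ onto those of degree $n-1$. If $f$ pairs to zero with every test, then $\langle Dq,P\rangle:=\langle q,f\rangle$ defines a rule $P$ unambiguously, and $SP=f$ by (3). Conversely, if $f=SP$, then (3) shows that $f$ pairs to zero with every test. ∎

**Lemma 2.** *The polynomials $q_c$, $c\in B^n$, span the space of tests.*

*Proof.* Each $q_c$ satisfies (4), so it is a test. Take a product $\prod_i(x_{b_i}-x_o)$ and group its first $2k$ factors in pairs. To each pair apply the polarization identity

$$2(x_a-x_o)(x_b-x_o)=(x_a-x_o)^2+(x_b-x_o)^2-(x_a-x_b)^2,$$

and expand. For even $n$, the result is a linear combination of polynomials $q_c$.

For odd $n$, it is a combination of products

$$(x_{b_n}-x_o)\prod_{j=1}^k(x_{c_{2j-1}}-x_{c_{2j}})^2.$$

Writing $x_{b_n}-x_o=(x_{b_n}-x_{c_1})-(x_o-x_{c_1})$ turns each of these into a difference of two polynomials $q_c$. Lemma 1(2) completes the proof. ∎

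*Proof of Theorem 1.* The equivalence follows from Lemmas 1(3) and 2. By Lemma 1(1), $X_c$ is a witness. It uses only the bids $c_1,\dots,c_n$. Each squared factor of $q_c$ has at most three terms and the linear factor at most two, so $|X_c|\le T_n$.

For (2), put $E=f-SP$, and let $t$ be the midpoint of the maximum and minimum of $E$ on $X_c$. The coefficients of $q_c$ sum to zero, and their absolute values sum to at most $2^n$. By (3),

$$|\langle q_c,f\rangle|=|\langle q_c,E-t\rangle|\le2^{n-1}\Big(\max_{X_c}E-\min_{X_c}E\Big).\qquad∎$$

## 5 Example application to the Vickrey auction

Let $B\subseteq\mathbb R$ contain two bids $a<b$, and let $f$ be the second highest bid. Choose $c_{2j-1}=a$ and $c_{2j}=b$ for $j\le k$, and $c_n=b$ if $n$ is odd. Then $q_c=(x_b-x_a)^n$.

When $j$ bidders bid $b$ and the others bid $a$, the revenue is $a$ for $j\le1$ and $b$ otherwise. Subtracting the constant $b$ gives

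$$\langle q_c,f\rangle=(a-b)\sum_{j=0}^1(-1)^{n-j}\binom nj=(-1)^n(n-1)(b-a)\ne0.$$

These $n+1$ profiles thus form a witness, and $w(f)=n+1$ by Theorem 2(2). Two-valued profiles are familiar from work on redistribution [7, 12]. For the same auction, the witness constructed in [2] has at least $2^{n-2}$ elements.

## 6 Lower bounds

The first lemma evaluates a test on polynomial functions of the multiplicities.

**Lemma 3.** *Let $q$ be a test, and let $Q(\alpha)=\sum_\gamma Q_\gamma\alpha^\gamma$ be a polynomial of total degree at most $n$ in the multiplicities $\alpha_v$. Then*

$$\sum_\alpha q_\alpha Q(\alpha)=\sum_{|\gamma|=n}\gamma!\,q_\gamma Q_\gamma .$$

*Proof.* The polynomials $(\alpha)_\gamma$ with $|\gamma|\le n$ form a basis, so it suffices to consider them. The part of highest degree of $(\alpha)_\gamma$ is $\alpha^\gamma$. By (4),

$$\sum_\alpha q_\alpha(\alpha)_\gamma=(\partial^\gamma q)(\mathbf 1)=(\partial^\gamma q)(0).$$

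This is $0$ if $|\gamma|<n$, and $\gamma!\,q_\gamma$ if $|\gamma|=n$. ∎

### 6.1 Counting the terms of a test

**Lemma 4.** *If the support of a test $q$ contains a tie-free profile, then $|\operatorname{supp}q|\ge\varphi^n$.*

*Proof.* Let the profile be $\tau=e_{v_1}+\dots+e_{v_n}$. For every $r\in\{0,1\}^n$, Lemma 3 gives

$$\sum_\alpha q_\alpha\prod_{i=1}^n(\alpha_{v_i}-r_i)=q_\tau\ne0.$$

Hence some $\alpha\in\operatorname{supp}q$ has $\alpha_{v_i}\ne r_i$ for all $i$.

Choose the $r_i$ independently, equal to $0$ with probability $\varphi^{-1}$ and to $1$ with probability $\varphi^{-2}$. These probabilities sum to $1$. The probability that $r_i\ne j$ is $\varphi^{-2}$ for $j=0$, is $\varphi^{-1}$ for $j=1$, and is $1$ for $j\ge2$. In every case it is at most $\varphi^{j-2}$. For a fixed profile $\alpha$, therefore,

$$\Pr\big[\alpha_{v_i}\ne r_i\text{ for all }i\big]\le\varphi^{\sum_i\alpha_{v_i}-2n}\le\varphi^{-n}.$$

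The union bound gives $1\le|\operatorname{supp}q|\,\varphi^{-n}$. ∎

The last step is a biased form of the counting bound for covering the ternary cube by binary subcubes, a problem studied in [9].

The next lemma adapts a known tool, the cone-size bound for shifts and partial derivatives of polynomials; compare [4, 6], and [5] for the multilinear case.

**Lemma 5.** *Let $q\ne0$ be a test, and let $\gamma$ be a vertex of the convex hull of $\operatorname{supp}q$. Then $|\operatorname{supp}q|\ge\prod_v(\gamma_v+1)$. In particular, $|\operatorname{supp}q|\ge T_n$ if all entries of $\gamma$ are at most $2$.*

*Proof.* Choose a linear functional $\lambda$ whose maximum on $\operatorname{supp}q$ is attained only at $\gamma$. Consider the square matrix, indexed by the multisets $\beta,\delta\le\gamma$, with entries

$$A_{\beta\delta}=\sum_\alpha q_\alpha\,\alpha^\beta\,\alpha^{\gamma-\delta}.$$

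It is a sum of $|\operatorname{supp}q|$ matrices of rank at most one.

By Lemma 3, $A_{\beta\delta}=0$ when $|\beta|<|\delta|$, so $A$ is block triangular. When $|\beta|=|\delta|$, the same lemma gives

$$A_{\beta\delta}=(\gamma+\beta-\delta)!\;q_{\gamma+\beta-\delta}.$$

This is nonzero for $\beta=\delta$. It is zero if $\beta\ne\delta$ and $\lambda(\beta)\ge\lambda(\delta)$. When ordered by $\lambda$, each diagonal block is thus triangular with nonzero diagonal. So $A$ has full rank $\prod_v(\gamma_v+1)$.

If all entries of $\gamma$ are at most $2$, this product is $3^a2^b$ with $2a+b=n$. Since $3<2^2$, it is at least $T_n$. ∎

**Lemma 6.** *If $n\le4$ and the support of a test $q$ contains a tie-free profile, then $|\operatorname{supp}q|\ge T_n$.*

*Proof.* Let the profile be $\tau=\sum_ie_{v_i}$, and let $K$ be the convex hull of the support. By Lemma 5, we may assume that every vertex of $K$ has an entry at least $3$.

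The coefficient of $x^{\tau-e_{v_i}}$ in $Dq$ vanishes. So, for each $i$, the support contains a profile $\tau-e_{v_i}+e_{u_i}$ with $u_i\ne v_i$. Together with $\tau$, these are $n+1$ distinct profiles. Their entries are at most $2$, so none is a vertex.

Among the vectors $e_{u_i}-e_{v_i}$, choose a basis of their span. Each coordinate $v_i$ is nonzero in some basis vector, so the basis has at least $n/2$ elements. Hence $\dim K\ge n/2$.

Suppose that equality holds. Then the basis pairs off $v_1,\dots,v_n$ and spans the directions of $K$. Every profile in $K$ then has exactly two bids from each pair and no other bids. This contradicts the assumption on the vertices.

Thus $\dim K\ge k+1$, and $K$ has at least $k+2$ vertices. The support has at least $n+k+3$ elements, which is at least $T_n$ for $n=2,3,4$. ∎

### 6.2 The hardest revenue functions

Let $\mu_n$ be the least number of terms of a test, over any bid set, whose support contains a tie-free profile. If $c_1,\dots,c_n$ are distinct, the coefficient of $x_{c_1}\cdots x_{c_n}$ in $q_c$ is $(-2)^k$. So such tests exist, and $\mu_n\le T_n$.

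**Lemma 7.** *Over every bid set $B$, the tests with at most $\mu_n$ terms span the space of tests.*

*Proof.* Take a test $q^*(y_1,\dots,y_N)$ with $\mu_n$ terms, normalized so that $y_1\cdots y_n$ has coefficient $1$. Fix $o,b_1,\dots,b_n\in B$.

For $I\subseteq\{1,\dots,n\}$, obtain $q^I$ from $q^*$ by substituting $x_{b_i}$ for $y_i$ when $i\in I$, and $x_o$ for every other variable. By (4), $q^I$ is a test, and it has at most $\mu_n$ terms.

Again by (4), we obtain the same polynomial by substituting $x_{b_i}-x_o$ for $y_i$ when $i\in I$, and $0$ for every other variable. In an alternating sum over $I$, only the monomials of $q^*$ containing all of $y_1,\dots,y_n$ survive. Since the degree is $n$,

$$\sum_I(-1)^{n-|I|}q^I=\prod_{i=1}^n(x_{b_i}-x_o).$$

Now apply Lemma 1(2). ∎

*Proof of Theorem 2.*

*Item 2.* By Lemma 1(1), a witness contains the support of a nonzero test $q$. Since $\prod_v(\gamma_v+1)\ge1+|\gamma|$, Lemma 5 gives $|\operatorname{supp}q|\ge n+1$.

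By (4), $q(x)=q(x-x_o\mathbf 1)$, so some term of $q$ does not contain $x_o$. Hence some vertex $\gamma$ of the convex hull of the support has $\gamma_o=0$. Under the stated restriction, all entries of $\gamma$ are at most $2$. Lemma 5 then gives $|\operatorname{supp}q|\ge T_n$.

*Items 3 and 1.* By Lemmas 1 and 7, $W_n\le\mu_n$. Let $f\ne0$ vanish on tied profiles; such functions exist whenever $|B|\ge n$. Let $c$ list the bids of a profile $\tau$ with $f(\tau)\ne0$. The only tie-free profile in $X_c$ is $\tau$, so

$$\langle q_c,f\rangle=(-2)^kf(\tau)\ne0.$$

Thus $f$ is imbalanced. The witness $X_c$ satisfies the restriction of item 2 with $o=c_1$, so it has exactly $T_n$ profiles.

Every test $q$ with $\langle q,f\rangle\ne0$ has a tie-free profile in its support. By Lemma 1(1), every witness for $f$ therefore uses at least $n$ bids and at least $\mu_n$ profiles. Hence $w(f)=W_n=\mu_n$. Item 1 now follows from Lemmas 4 and 6 and the bound $\mu_n\le T_n$.

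*Item 4.* For $b\in[0,1]^n$, put

$$\Delta(b)=\prod_{i<j}(b_i-b_j)^2,\qquad U_i(b)=\frac{b_i}{2n}+\frac{b_i^2}{8n}+\varepsilon\Delta(b).$$

For small $\varepsilon>0$, we have $0\le\partial_iU_i\le1/n$ and $\partial_i^2U_i>0$ on $[0,1]^n$. Give bidder $i$ the good with probability $\partial_iU_i$, and charge her $b_i\partial_iU_i-U_i$. The good stays unsold with the remaining probability.

A bidder with value $t$ who bids $b_i$ has expected utility $U_i(b)+(t-b_i)\partial_iU_i(b)$. By convexity, this is maximized at $b_i=t$, so the auction is truthful. Since $\Delta$ is a form of degree $n(n-1)$, Euler's identity gives the revenue

$$f(b)=\frac1{8n}\sum_ib_i^2+\varepsilon\,n(n-2)\,\Delta(b).$$

The first summand is $SP_0$ for $P_0(\beta)=\sum_v\beta_vv^2/(8n(n-1))$, so removing it does not change the witnesses. For $n\ge3$, item 3 applies to the second summand. ∎

### 6.3 The cost of solving for a rebate

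The upper bound in Theorem 3 is the iteration of [2], written with polynomials. The lower bound follows the method of Ranestad and Schreyer [13] for bounding the rank of a form. It uses the following standard properties of complete intersections (see [3, Chapter 21]).

**Fact.** *Let $g_1,\dots,g_N$ be real forms of positive degrees $d_1,\dots,d_N$ in $N$ variables, with no common complex zero other than the origin. Let $A$ be the quotient of the polynomial ring by these forms, and put $s=\sum_i(d_i-1)$. Then $\dim A=\prod_id_i$, $\dim A_s=1$, and $A_d=0$ for $d>s$. For $0\le d\le s$, multiplication $A_d\times A_{s-d}\to A_s$ is a perfect pairing.*

*Proof of Theorem 3.* A set $X$ determines the rebate at $\beta$ exactly when the functional $P\mapsto P(\beta)$ is a linear combination of the functionals $P\mapsto(SP)(\alpha)$, $\alpha\in X$. By (3), this means that some $q$ supported in $X$ satisfies $Dq=x^\beta$. Let $m=\max_v\beta_v$.

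For the upper bound, choose $o$ with $\beta_o=m$, put $\beta'=\beta-me_o$, and take

$$q=\sum_{j\ge0}(-1)^j\frac{m!}{(m+1+j)!}\,x_o^{m+1+j}\,D^jx^{\beta'}.$$

The sum for $Dq$ telescopes to $x^\beta$. The polynomial $q$ has one term for each sub-multiset of $\beta'$, that is, $\prod_{v\ne o}(\beta_v+1)$ terms.

For the lower bound, let $q$ be supported in $X$ with $Dq=x^\beta$. Put $\Lambda(F)=\sum_\alpha q_\alpha F(\alpha)$. For $|\gamma|\le n-1$, Euler's identity applied to the form $\partial^\gamma q$ gives

$$\sum_\alpha q_\alpha(\alpha)_\gamma=(\partial^\gamma q)(\mathbf 1)=\frac{(\partial^\gamma Dq)(\mathbf 1)}{n-|\gamma|}=\frac{(\beta)_\gamma}{n-|\gamma|}.\tag{5}$$

Let $R$ be the real polynomial ring with one variable $a_v$ for each bid occurring in $\beta$ or in $X$. Put

$$h=\frac1n\sum_va_v,\qquad g_v=\prod_{j=0}^{\beta_v}(a_v-jh),$$

and let $J$ be the ideal generated by the $g_v$.

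Consider a common complex zero of the $g_v$. If $h=0$ there, then every $a_v$ is $0$. Otherwise we may rescale it so that $h=1$. Then $a_v\in\{0,\dots,\beta_v\}$ for all $v$, which contradicts $\sum_va_v=n>|\beta|$. So the Fact applies to $R/J$, with $s=n-1$.

On profiles we have $h=1$. A multiple of $g_v$ of degree $n-1$ therefore agrees on $X$ with a combination of polynomials $(\alpha)_\gamma$ having $|\gamma|\le n-1$ and $\gamma_v>\beta_v$. By (5), $\Lambda$ vanishes on $J_{n-1}$, while $\Lambda(h^{n-1})=1/n$. Thus $\Lambda$ induces an isomorphism from $(R/J)_{n-1}$ to $\mathbb R$.

Let $I$ be the ideal generated by the forms vanishing on $X$. If $F\in I$ is a form of degree $d\le n-1$, then $\Lambda(FG)=0$ for every form $G$ of degree $n-1-d$. The perfect pairing gives $F\in J$. Forms of higher degree all lie in $J$, so $I\subseteq J$.

Finally, consider $g=\sum_vh^{m-\beta_v}g_v\in J$, a form of degree $m+1$. At a profile $\alpha\in X$, every summand is nonnegative. At least one is positive, because $\alpha_v>\beta_v$ for some $v$. So multiplication by $g$ is injective on $R/I$.

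Write $H(d)=\dim(R/I)_d$, with $H(d)=0$ for $d<0$. Then $H(d)\le|X|$, and the degree $d$ part of $R/(I+(g))$ has dimension $H(d)-H(d-m-1)$. The partial sums of these dimensions telescope to at most $(m+1)|X|$. Therefore

$$\prod_v(\beta_v+1)=\dim R/J\le\dim R/(I+(g))\le(m+1)|X|.\qquad∎$$

## 7 Application to the general case

Suppose now that the bidders form classes of sizes $n_1,\dots,n_\ell\ge1$, such as buyers and sellers, and that anonymity is required only within each class. Each class has its own bid set and its own rebate rule. A profile consists of one multiset per class, and a bidder's rebate depends on the profile with her bid removed. Imbalance and witnesses are defined as before. Put $W_1=T_1=2$.

**Theorem 4.** *In this setting, the largest value of $w(f)$ over all bid sets and all imbalanced $f$ is $\prod_jW_{n_j}$. It equals $\prod_jT_{n_j}$ if every class has at most four members.*

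*Proof.* Use separate variables for the classes, and let $D_j$ be the operator $D$ of class $j$. A test is now a polynomial, homogeneous of degree $n_j$ in the variables of each class $j$, that is annihilated by every $D_j$. The right side of (3) becomes $\sum_j\langle D_jq,P_j\rangle$.

Lemma 1(1) holds with the same proof. Lemma 1(3) holds because a functional vanishing on the kernel of $q\mapsto(D_1q,\dots,D_\ell q)$ factors through this map. Changing coordinates in each class as in Lemma 1 shows that the tests are spanned by products of one-class tests.

For $n_j\ge2$, the one-class tests are spanned by those with at most $W_{n_j}=\mu_{n_j}$ terms. Each one whose support contains a tie-free profile has at least $W_{n_j}$ terms. Both statements also hold for $n_j=1$, where tests are linear forms whose coefficients sum to zero. The first statement gives the upper bound.

For the lower bound, take infinite bid sets. Let $f$ be the indicator of a profile $(\tau_1,\dots,\tau_\ell)$ in which every $\tau_j$ is tie-free. A product of one-class tests containing the monomials $x^{\tau_j}$ shows that $f$ is imbalanced.

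Let $q$ be any test containing $x^{\tau_1}\cdots x^{\tau_\ell}$. The coefficient of $x^{\tau_2}\cdots x^{\tau_\ell}$ in $q$ is a test for the first class containing $x^{\tau_1}$. It thus has at least $W_{n_1}$ monomials $x^\alpha$. For each of them, the coefficient of $x^\alpha$ in $q$ is a test for the remaining classes containing $x^{\tau_2}\cdots x^{\tau_\ell}$. Induction on $\ell$ gives $|\operatorname{supp}q|\ge\prod_jW_{n_j}$.

The last assertion follows from Theorem 2(1). ∎

When every class is a single bidder, the worst case is exactly $2^n$. The saving in Theorem 1 therefore depends on anonymity.

## 8 Conclusions

Under anonymous rebates, every imbalanced revenue function has an explicit witness with at most $T_n=O(3^{n/2})$ profiles. The Vickrey auction needs only $n+1$, the least possible. Nonzero revenue functions that vanish at ties attain the worst case $W_n$, which is at least $\varphi^n$.

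The value of $W_n$ remains open for $n\ge5$, and we conjecture that it equals $T_n$. By Section 6.2, this asks whether a translation-invariant form of degree $n$ containing the monomial $x_1\cdots x_n$ must have at least $T_n$ terms. By Lemma 5, in any counterexample every vertex of the convex hull of the support would have an entry at least $3$.
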